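# Optimal Generalisation Error Bounds for Approximately Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the generalisation error of a linear classifier can be, given the magnitudes of its expansion coefficients. The sparsity bound of Graepel, Herbrich and Shawe-Taylor charges the same price for every non-zero coefficient. We show that, at unit margin, a small coefficient can be charged in proportion to its size, whatever algorithm produced it. The new bound is linear in the $\ell_1$ norm of the small coefficients, where the earlier bounds for arbitrary algorithms and kernels are quadratic. Up to constant factors it contains the sparsity bound and the tight margin bound of Larsen and Schalburg as its two extreme cases. We also prove a lower bound for every profile of coefficients and every level of training error. It matches the upper bound, logarithms included, once the complexity exceeds a constant multiple of the logarithm of the sample size.

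## 1 Introduction

A kernel classifier is stored as a list of coefficients $\alpha_1,\dots,\alpha_m$, one for each training example, and it is natural to ask what this list reveals about its error. Graepel, Herbrich and Shawe-Taylor [8, Theorem 3] gave an answer based on sample compression [21, 6]. If a consistent classifier can be reconstructed from the $d=\|\boldsymbol\alpha\|_0$ examples in its expansion then, with probability $1-\delta$ and for a suitable prior on $d$, its error is at most of order
$$\frac{d\ln(em/d)+\ln(1/\delta)}{m-d}.\tag{1.1}$$
Their Theorem 5 allows training errors (see also [9]). They suggested combining sparsity and margin in one bound, and did so for exactly sparse classifiers in [14].

For general compression schemes these bounds are optimal as functions of $d$ [6, 11]. Later work has taken two directions. The first restricts the algorithm. The logarithm disappears for stable compression schemes [2, 12, 3, 7], and also from the margin bound for the exact hard-margin Support Vector Machine (SVM) [13]. These results do not cover an arbitrary coefficient vector.

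The second direction keeps all algorithms and uses the margin. Scale the weight vector $\mathbf w$ so that the margin is one. Larsen and Schalburg [20] found the optimal bound in terms of $\|\mathbf w\|^2$, matching the lower bound of [10]. Bounds for voting classifiers [25] depend on $\|\boldsymbol\alpha\|_1^2$. The closest notion to ours is the approximate sparsity of Koltchinskii and Panchenko [18]. Up to logarithms, it charges $d$ for the $d$ largest coefficients and the *square* of the $\ell_1$ norm for the rest.

We continue in the second direction and remove the square. In its simplest form our result says that, up to a constant factor, $d$ in (1.1) can be replaced by
$$\sum_{i=1}^m\min\{1,|\alpha_i|\}$$
for all classifiers of unit margin simultaneously. The full result gives each coefficient its correct logarithmic weight, allows training errors, and allows part of the weight vector to be paid for by its squared norm. For instance, if all $|\alpha_i|=m^{-1/2}$, then every complexity measure mentioned above can be of order $m$, which makes the corresponding bounds vacuous. Our bound is $O(\sqrt{\ln m/m})$, and this order is attained.

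Two earlier observations point towards a linear dependence. First, $\|\mathbf w\|^2$ is at most $\|\boldsymbol\alpha\|_1$ times the largest absolute output on the training sample, although that output can itself be of order $\|\boldsymbol\alpha\|_1$. Second, entropy numbers of kernel expansions can be bounded by factorising through feature space, as was done in [26] under assumptions on the eigenvalues of the kernel. We need neither bounded outputs nor spectral assumptions.

Section 2 defines the complexity measure. Section 3 states the upper bounds, and Section 4 presents the two lemmas on which they rest. Section 5 gives the lower bound. The longer proofs are collected in Section 7.

## 2 Preliminaries

The training sample $Z=((\mathbf x_i,y_i))_{i\le m}$ is drawn iid from a measure $\mathsf P_{\mathsf Z}$ on $\mathcal X\times\{-1,+1\}$. The feature map $\phi$ takes values in a real Hilbert space $\mathcal K$, and its kernel satisfies $k(\mathbf x,\mathbf x)=\|\phi(\mathbf x)\|^2\le1$. This can always be arranged, because dividing $\phi(\mathbf x)$ by $\max\{1,\|\phi(\mathbf x)\|\}$ changes neither the available classifiers nor their sparsity. As usual, events involving suprema over classifiers are assumed measurable. The letters $C$ and $c$ denote positive universal constants whose values may change between occurrences.

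Put $\psi_i=y_i\phi(\mathbf x_i)$. A *representation* of $\mathbf w\in\mathcal K$ is any pair $(\boldsymbol\alpha,\mathbf v)\in\mathbb R^m\times\mathcal K$ with
$$\mathbf w=\sum_{i=1}^m\alpha_i\psi_i+\mathbf v .$$
The classifiers of [8] are those with $\mathbf v=\mathbf 0$. The *generalisation error* and the *margin error* are
$$R[\mathbf w]=\mathsf P_{\mathsf Z}\big(\mathsf Y\langle\mathbf w,\phi(\mathsf X)\rangle\le0\big),\qquad \widehat R[\mathbf w]=\frac1m\big|\{i:\langle\mathbf w,\psi_i\rangle<1\}\big| .$$
Our bounds hold for all $\mathbf w$ and all representations at once. The scale of $\mathbf w$, and hence the margin, may therefore be chosen after learning.

The *profile* of $\boldsymbol\alpha$ is the list $\mathbf a=(a_1\ge\dots\ge a_m)$ of the numbers $|\alpha_i|$ in decreasing order. For an error level $\tau\in[1/m,1]$ write
$$\lambda_j=\ln\frac{em}{j},\qquad \ell=\ln\frac e\tau .$$
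The *complexity* of a representation with profile $\mathbf a$ and $\|\mathbf v\|=r$ is
$$\Gamma_\tau(\mathbf a,r)=\sum_{j=1}^m\min\Big\{\lambda_j,\;a_j\sqrt{\ell\lambda_j}\Big\}+\ell r^2 .\tag{2.1}$$
Thus a large coefficient costs $\lambda_j$, as it does in a compression bound. A small coefficient costs its size times the geometric mean of two logarithms.

The function $x\ln(em/x)$ increases on $[0,m]$, where we give it the value $0$ at $x=0$. For $0<x\le m$,
$$\sum_{j\le x}\lambda_j\le\int_0^x\ln\frac{em}{u}\,du\le 2x\ln\frac{em}x .\tag{2.2}$$
For a vector $\boldsymbol\beta$ with at most $m$ non-zero entries, whose absolute values are $\beta^*_1\ge\beta^*_2\ge\dots$, let $\|\boldsymbol\beta\|_*=\sum_{j\le m}\beta_j^*\sqrt{\lambda_j}$.

**Lemma 1 (Splitting lemma).** *Let $(\boldsymbol\alpha,\mathbf v)$ represent $\mathbf w$, and let $\Gamma=\Gamma_\tau(\mathbf a,\|\mathbf v\|)$.*

*(a) There are $d\in\{0,\dots,m\}$ and a decomposition $\boldsymbol\alpha=\boldsymbol\alpha'+\boldsymbol\beta$ such that $\|\boldsymbol\alpha'\|_0\le d$, $\;d\ln(em/d)\le\Gamma$ and $\sqrt\ell\,\|\boldsymbol\beta\|_*\le\Gamma$.*

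*(b) If $\widehat R[\mathbf w]<1$, then $\Gamma\ge\sqrt\ell/4$.*

*(c) If $s\in[1,m]$ satisfies $\sum_i\min\{1,|\alpha_i|\}+\|\mathbf v\|^2\le s\le m\tau$, then $\Gamma\le3s\ln(em/s)$.*

## 3 Approximate Sparsity Bounds

### 3.1 The Zero Error Case

For classifiers without margin errors the relevant quantity is the *critical level*
$$\varepsilon^*(\mathbf a,r)=\min_{1/m\le\tau\le1}\max\Big\{\tau,\frac{\Gamma_\tau(\mathbf a,r)}m\Big\}.$$

**Theorem 2 (Approximate sparsity bound).** *For any measure $\mathsf P_{\mathsf Z}$ and any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Every $\mathbf w$ with $\widehat R[\mathbf w]=0$ satisfies, for each of its representations,*
$$R[\mathbf w]\le C\Big(\varepsilon^*(\mathbf a,\|\mathbf v\|)+\frac{\ln(1/\delta)}m\Big).$$

*Proof.* Apply Theorem 4 below with the minimising $\tau$, and use $\sqrt{xy}\le x+y$. □

**Corollary 3.** *On the same event, let $\widehat R[\mathbf w]=0$.*

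*(a) If $s\in[1,m]$ and $\sum_i\min\{1,|\alpha_i|\}+\|\mathbf v\|^2\le s$, then*
$$R[\mathbf w]\le \frac Cm\Big(s\ln\frac{em}s+\ln\frac1\delta\Big).$$

*(b) If $\mathbf v=\mathbf 0$, $\|\boldsymbol\alpha\|_0\le d\le m$ and $\|\boldsymbol\alpha\|_\infty\le\kappa\le1$, then*
$$R[\mathbf w]\le \frac Cm\Big(\kappa d\sqrt{\ln\frac{em}d\,\ln\frac{em}{\kappa d}}+\ln\frac1\delta\Big).$$

*Proof.* For (a), take $\tau=s/m$ and use Lemma 1(c). For (b), note that $\kappa d\ge\|\mathbf w\|\ge1$ and take $\tau=\kappa d/m$. The Cauchy–Schwarz inequality and (2.2) give $\Gamma_\tau\le\kappa\sqrt\ell\sum_{j\le d}\sqrt{\lambda_j}\le\kappa d\sqrt{2\ell\lambda_d}$. □

A consistent classifier has no margin errors once it is scaled up, so part (a) with $s=\|\boldsymbol\alpha\|_0$ recovers (1.1). It does so without requiring that the classifier be reconstructible from its support. Part (b) is informative even when no coefficient vanishes: for $d=m$ its main term is $C\kappa\sqrt{\ln(e/\kappa)}$.

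To see the gain on a concrete sample, let $m\ge32$ be even and let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. Take $\psi_i=(\mathbf e_0+\mathbf e_i)/\sqrt2$ for half of the examples and $\psi_i=4m^{-1/2}\mathbf e_0+\mathbf e_i/\sqrt2$ for the others, and let all $\alpha_i=m^{-1/2}$. There are no margin errors. Half of the outputs equal $\sqrt2+O(m^{-1/2})$, so rescaling gains at most a constant. Here $\|\boldsymbol\alpha\|_0=\|\boldsymbol\alpha\|_1^2=m$ and $\|\mathbf w\|^2\ge m/8$, whereas part (b) gives $O(\sqrt{\ln m/m})$ for fixed $\delta$.

### 3.2 The Agnostic Case

The following theorem is the general form of our upper bound.

**Theorem 4 (Approximate sparsity bound with training errors).** *For any measure $\mathsf P_{\mathsf Z}$ and any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $\mathbf w$, every representation of $\mathbf w$, and every $\tau\in[1/m,1]$ with $\widehat R[\mathbf w]\le\tau$,*
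$$R[\mathbf w]\le\widehat R[\mathbf w]+C\sqrt{\frac{\tau\,\Xi}m}+C\,\frac{\Xi}m,\qquad\text{where }\ \Xi=\Gamma_\tau(\mathbf a,\|\mathbf v\|)+\ln\frac1\delta .$$

We record three consequences.

First, let $s$ be as in Corollary 3(a) and take $\tau=\max\{\widehat R[\mathbf w],s/m\}$. By Lemma 1(c), the bound holds with $\tau$ replaced by $\widehat R[\mathbf w]$ and $\Xi$ by $s\ln(em/s)+\ln(1/\delta)$. This contains [8, Theorem 5] up to a constant. It also combines sparsity and margin additively: a weight vector within distance $r$ of the span of $d$ training examples has $\sum_i\min\{1,|\alpha_i|\}+\|\mathbf v\|^2\le d+r^2$, however large its norm.

Second, take $\boldsymbol\alpha=\mathbf 0$, $\|\mathbf v\|=1/\gamma\in[1,\sqrt m]$ and $\tau=\max\{\widehat R[\mathbf w],1/(\gamma^2m)\}$. This gives the tight margin bound of [20].

Third, take $\mathbf v=\mathbf 0$ and $\tau=1$. Every expansion with $\|\boldsymbol\alpha\|_\infty\le\kappa$ then satisfies
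$$R[\mathbf w]\le\widehat R[\mathbf w]+C\sqrt{\kappa+\frac{\ln(1/\delta)}m}.$$
This covers every dual feasible point of a soft-margin SVM with box constraint $\kappa$. Bounds from uniform stability [1, 24] apply to the minimiser, but not to an arbitrary feasible point.

## 4 A PAC-Bayesian Argument

We prove Theorem 4 by adding Gaussian noise to $\mathbf w$, as in [19, 22], and using priors that depend symmetrically on a double sample, as in [4]. Two further ingredients are needed.

The first concerns the prior. A Gaussian prior charges $\|\mathbf w\|^2$, which is the source of the square. We use instead the normalised upper envelope of all the posteriors in question. Its normalising constant is the Wills functional, a connection studied by Mourtada [23], and an inequality of McMullen and Vitale [27] bounds its logarithm by a Gaussian width.

**Lemma 5 (Linear divergence lemma).** *Let $\psi_1,\dots,\psi_{2m}$ have norm at most one in a finite-dimensional Euclidean space $V$, and let $W,t>0$. There is a probability measure $\Pi$ on $V$ with the following property. For all $\mathbf v\in V$ and all $\boldsymbol\beta\in\mathbb R^{2m}$ with $\|\boldsymbol\beta\|_0\le m$ and $\|\boldsymbol\beta\|_*\le W$,*
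$$\mathrm{KL}\Big(N\big(\textstyle\sum_i\beta_i\psi_i+\mathbf v,\;t\,\mathrm{Id}\big)\,\Big\|\,\Pi\Big)\le\frac{\|\mathbf v\|^2}{2t}+\frac{2.4\,W}{\sqrt t}.$$

The second ingredient removes the noise again. Gaussian smoothing distorts the loss slightly at every example, and making this distortion negligible would replace $\ln(e/\tau)$ by a logarithm of the sample size. Larsen and Schalburg [20] avoid this by estimating the distortion with Rademacher complexities. We cancel it exactly by mixing smoothed losses with signed weights. Let $\Phi$ denote the standard normal distribution function.

**Lemma 6 (Signed mixture lemma).** *Let $h\ge1$, and let $(\rho,\theta)$ be uniform on $(0,1)\times(0,\frac12)$. There is a function $\omega$ with $|\omega(\rho,\theta)|\le4\rho+10/h$ such that, for every $u\in\mathbb R$,*
$$\mathbf 1\{u\le0\}\le\mathsf E_{\rho,\theta}\Big[\omega(\rho,\theta)\,\Phi\Big(\frac{\theta-u}{\sqrt{\rho/(8h)}}\Big)\Big]\le\mathbf 1\{u<1\}.$$

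## 5 From Upper To Lower Bounds

We now show that (2.1) is the correct complexity for each individual profile. Say that $\mathbf w$ is *of type* $(\mathbf a,r)$ on $Z$ if it has a representation in which $\|\mathbf v\|\le r$ and, for every $j$, the $j$-th largest $|\alpha_i|$ is at most $a_j$.

**Theorem 7 (Lower bound for every profile).** *There are universal constants $C_0,c>0$ with the following property. Let $a_1\ge\dots\ge a_m\ge0$, $r\ge0$ and $\tau\in[1/m,1]$, and suppose that*
$$D:=\min\{\Gamma_\tau(\mathbf a,r),\,m\tau\}\ge C_0\ln(em).$$
*For each of the following statements there are a kernel with $k(\mathbf x,\mathbf x)\le1$ and a measure $\mathsf P_{\mathsf Z}$ under which it holds with probability at least $1/2$.*

*(i) Some $\mathbf w$ of type $(\mathbf a,r)$ has $\widehat R[\mathbf w]=0$ and $R[\mathbf w]\ge cD/m$.*

*(ii) Some $\mathbf w$ of type $(\mathbf a,r)$ has $\widehat R[\mathbf w]\le\tau$ and $R[\mathbf w]\ge\widehat R[\mathbf w]+c\sqrt{\tau D/m}$.*

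To compare this with Section 3, fix $\delta$. The complexity $\Gamma_\tau$ is continuous and non-increasing in $\tau$, and where it meets $m\tau$ both equal $m\varepsilon^*$. At that level, part (i) gives error $c\varepsilon^*$, matching Theorem 2. At higher levels $D=\Gamma_\tau$, and part (ii) matches Theorem 4. If $\Gamma_1>m$, part (i) with $\tau=1$ gives constant error.

Hence, in the range of Theorem 7, no bound that is valid for all classifiers of a given type and margin error level improves on ours by more than a constant factor. The proof follows Grønlund, Kamma and Larsen [10] in making errors on under-sampled points. The additional work is to build the required weight vector exactly from training examples, with coefficients below the prescribed profile.

## 6 Conclusion

For a classifier of unit margin, the number of non-zero coefficients in the sparsity bound can be replaced by the weighted and capped sum (2.1), and the resulting bound is optimal profile by profile. Some limitations remain. The constants have not been optimised, so (1.1) is numerically better for an exact compression scheme with large coefficients. The results of [2, 12, 3, 13] can be smaller than ours by a logarithmic factor for the algorithms they cover. Finally, the lower bound is proved at constant confidence and for complexities above $C_0\ln(em)$.

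## 7 Proofs

### 7.1 Proof of Lemma 1

Write $\gamma_j=\min\{\lambda_j,a_j\sqrt{\ell\lambda_j}\}$. This sequence is non-increasing.

(a) Let $d$ be the largest index with $a_d\sqrt\ell>\sqrt{\lambda_d}$, or $d=0$ if there is none. If $d\ge1$, then $\Gamma\ge d\gamma_d=d\lambda_d$. Let $\boldsymbol\alpha'$ contain the $d$ coefficients of largest magnitude and $\boldsymbol\beta$ the others. For $j\le m-d$ we have $\beta_j^*=a_{d+j}\le a_j$ and
$$\beta^*_j\sqrt\ell\le\sqrt{\lambda_{d+j}}\le\sqrt{\lambda_j}.$$
Therefore $\beta_j^*\sqrt{\ell\lambda_j}\le\gamma_j$, and summing gives $\sqrt\ell\,\|\boldsymbol\beta\|_*\le\Gamma$.

(b) If $d\ge1$, then $\Gamma\ge d\lambda_d\ge\lambda_1\ge\ell$. If $d=0$, we use that some output is at least one, so $1\le\|\mathbf w\|\le\|\boldsymbol\beta\|_*+\|\mathbf v\|$. One of the two terms is at least $1/2$, so $\Gamma\ge\sqrt\ell/2$ or $\Gamma\ge\ell/4$. Since $\ell\ge1$, the claim follows.

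(c) Put $L=\ln(em/s)\ge\ell$. By (2.2), the indices $j\le s$ contribute at most $2sL$. For $j>s$ we have $\lambda_j\le L$. We also have $a_j<1$, since otherwise the capped sum would be at least $j>s$. These indices and the term $\ell\|\mathbf v\|^2$ together contribute at most $sL$. □

### 7.2 Proof of Lemma 5

Let $\mathbf g$ be a standard Gaussian vector in $V$. We use the following inequality [27]: for every non-empty bounded set $\mathcal B\subset V$,
$$\mathsf E\exp\sup_{\mathbf b\in\mathcal B}\Big(\langle\mathbf b,\mathbf g\rangle-\tfrac12\|\mathbf b\|^2\Big)\le\exp\Big(\mathsf E\sup_{\mathbf b\in\mathcal B}\langle\mathbf b,\mathbf g\rangle\Big).\tag{7.1}$$
Let $\mathcal B$ be the set of vectors $\sum_i\beta_i\psi_i$ allowed in the lemma. Let $g_1^*\ge\dots\ge g^*_{2m}$ be the ordered values of $|\langle\psi_i,\mathbf g\rangle|$, and put
$$S=\frac1{2m}\sum_{j=1}^{2m}\exp\big((g_j^*)^2/4\big).$$
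Then $S\ge1$ and $\mathsf ES\le\sqrt2$. For $j\le m$ we have $j\exp((g_j^*)^2/4)\le2mS$, which implies $(g_j^*)^2\le4\lambda_j(1+\ln S)$. By the rearrangement inequality and Jensen's inequality,
$$\mathsf E\sup_{\mathbf b\in\mathcal B}\langle\mathbf b,\mathbf g\rangle\le2W\,\mathsf E\sqrt{1+\ln S}\le2W\sqrt{1+\ln\sqrt2}\le2.4\,W .$$

Let $p_{\mathbf b}$ be the density of $N(\mathbf b,t\,\mathrm{Id})$, and let $A=\int\sup_{\mathbf b\in\mathcal B}p_{\mathbf b}$. Writing this integral as an expectation under $p_{\mathbf 0}$ shows that $A$ is the left side of (7.1) for the set $\mathcal B/\sqrt t$. Thus $\ln A\le2.4W/\sqrt t$.

Give $\Pi$ the density $A^{-1}\sup_{\mathbf b\in\mathcal B}p_{\mathbf b}$. For each $\mathbf b\in\mathcal B$ this density is at least $p_{\mathbf b}/A$, so
$$\mathrm{KL}(p_{\mathbf b+\mathbf v}\,\|\,\Pi)\le\mathrm{KL}(p_{\mathbf b+\mathbf v}\,\|\,p_{\mathbf b})+\ln A=\frac{\|\mathbf v\|^2}{2t}+\ln A .\qquad\square$$

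### 7.3 Proof of Lemma 6

Let $\varphi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\frac12,\infty)$, and in between let
$$\varphi(\theta)=1-2\theta+\frac{\sin4\pi\theta}{2\pi}.$$
This function is non-increasing, so it lies between the two indicators. It is twice continuously differentiable and $\varphi''$ is Lipschitz, with $|\varphi'|\le4$ and $|\varphi'''|\le32\pi^2$. We shall choose $\omega$ so that the expectation in the lemma equals $\varphi(u)$.

Put $T=1/(8h)$ and $F(\rho)=\mathsf E\,\varphi(u+\sqrt{\rho T}g)$, where $g$ is standard normal. The heat equation gives $F'(\rho)=\frac T2\mathsf E\,\varphi''(u+\sqrt{\rho T}g)$. Integrating the derivative of $(1-\rho^2)F(\rho)$ gives
$$\varphi(u)=F(0)=\int_0^1\big(2\rho F(\rho)-(1-\rho^2)F'(\rho)\big)\,d\rho .$$
Both $f=\varphi$ and $f=\varphi''$ satisfy $f(x)=-\int_0^{1/2}f'(\theta)\mathbf 1\{x\le\theta\}\,d\theta$ for all real $x$. Hence
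$$\mathsf E f(u+\sqrt{\rho T}g)=-\int_0^{1/2}f'(\theta)\,\Phi\Big(\frac{\theta-u}{\sqrt{\rho T}}\Big)d\theta .$$
The pair $(\rho,\theta)$ has density $2$, so we may take
$$\omega(\rho,\theta)=-\rho\,\varphi'(\theta)+\tfrac14(1-\rho^2)\,T\,\varphi'''(\theta).$$
This satisfies $|\omega|\le4\rho+\pi^2/h$. □

### 7.4 Proof of Theorem 4

The bound is trivial when $\widehat R[\mathbf w]=1$. We therefore consider only classifiers with $\widehat R[\mathbf w]<1$, for which $\Gamma:=\Gamma_\tau(\mathbf a,\|\mathbf v\|)\ge\sqrt\ell/4$ by Lemma 1(b).

**Step 1: the double sample.** Let $R'[\mathbf w]$ be the fraction of errors on an independent second sample of size $m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [16]. Thus, for any $\mathbf w$ selected from $Z$, we have $R'[\mathbf w]\ge R[\mathbf w]-1/m$ with conditional probability at least $1/2$. Since $1\le4\Xi$, it suffices to show that with probability at least $1-\delta/2$, for all choices allowed in the theorem,
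$$m\big(R'[\mathbf w]-\widehat R[\mathbf w]\big)\le C\sqrt{m\tau\Xi}+C\,\Xi .\tag{7.2}$$

Fix the $2m$ examples, with signed features $\psi_1,\dots,\psi_{2m}$. Choose the training indices $I$ by taking one element of each pair $\{i,m+i\}$ according to independent fair coins. By exchangeability it is enough to prove (7.2) with probability $1-\delta/2$ over the coins.

Adjoin a unit vector $\mathbf e_0$ orthogonal to $\mathcal K$, and let $V$ be the span of $\mathbf e_0$ and the $\psi_i$. The vectors $\tilde\psi_i=\psi_i+\sqrt{1-\|\psi_i\|^2}\,\mathbf e_0$ have norm one, and $\langle\mathbf w,\tilde\psi_i\rangle=\langle\mathbf w,\psi_i\rangle$ for $\mathbf w\in\mathcal K$. Projecting $\mathbf v$ onto the span of the $\psi_i$ preserves all $2m$ outputs and does not increase its norm. We may thus assume that $\mathbf v$ lies in this span.

**Step 2: exponential moments.** For $A\subseteq\{1,\dots,2m\}$ put
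$$X(A)=\frac{(|A\setminus I|-|A\cap I|)^2}{|A|},\qquad X(\emptyset)=0 .$$
The difference in the numerator is a sum of at most $|A|$ independent signs. It is therefore sub-Gaussian with variance parameter $|A|$, and $\mathsf E\,e^{X(A)/4}\le\sqrt2$.

For an integer $n\ge1$ let $d_n$ be the largest $d\in\{0,\dots,m\}$ with $d\ln(em/d)\le n$. For $\mathbf z\in V$ and $\theta\in\mathbb R$, consider the sets
$$\{i:\langle\mathbf z+\mathbf u,\tilde\psi_i\rangle\le\theta\},\tag{7.3}$$
where $\mathbf u$ ranges over all linear combinations of $d_n$ of the $\psi_i$. When $\mathbf u$ is confined to one subspace of dimension at most $d_n$, these sets have VC dimension at most $d_n$ [28]. By Sauer's lemma their total number is at most
$$\binom{2m}{d_n}\Big(\frac{2em}{d_n}\Big)^{d_n}\le\Big(\frac{2em}{d_n}\Big)^{2d_n}\le e^{4n},$$
and it is one if $d_n=0$. Let $X_n(\mathbf z,\theta)$ be the maximum of $X(A)$ over these sets.

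For integers $n,h\ge1$ and $\rho\in(0,1)$, let $\Pi_{n,h,\rho}$ be the measure of Lemma 5 with $W=n/\sqrt h$ and $t=\rho/(8h)$. Define
$$M_{n,h}(\rho,\theta)=\int e^{X_n(\mathbf z,\theta)/4}\,\Pi_{n,h,\rho}(d\mathbf z)\ \ge1 .$$
Neither the measures nor the sets (7.3) depend on the coins, so the expectation of $M_{n,h}(\rho,\theta)$ over the coins is at most $\sqrt2e^{4n}$. Apply Markov's inequality and stratify over $n$ and $h$ with weights $1/(n(n+1)h(h+1))$, as in [8, Lemma 1]. With probability at least $1-\delta/2$, for all $n$ and $h$,
$$\ln\mathsf E_{\rho,\theta}M_{n,h}\le\Lambda_{n,h}:=4n+\ln\frac{3n(n+1)h(h+1)}\delta ,\tag{7.4}$$
where $(\rho,\theta)$ is distributed as in Lemma 6. The rest of the proof is deterministic on this event.

**Step 3: the smoothed classifier.** Fix $\mathbf w$, its representation and $\tau$. Put $n=\lceil2\Gamma\rceil$ and $h=\lceil\ell\rceil$, and drop these subscripts from $M$ and $\Lambda$. From $\Gamma\ge\sqrt\ell/4$ we get $n\le6\Gamma$ and $h\le2\ell\le8n^2$. Hence $\Lambda\le C\Xi$.

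By Lemma 1(a), $\mathbf w=\mathbf u+\mathbf b+\mathbf v$, where $\mathbf u$ is a combination of at most $d_n$ of the $\psi_i$ and $\mathbf b=\sum_i\beta_i\psi_i$ with $\|\boldsymbol\beta\|_*\le n/\sqrt h$. By (2.1), $\|\mathbf v\|^2\le n/h$. Fix $(\rho,\theta)$, and let $t=\rho/(8h)$ and $Q=N(\mathbf b+\mathbf v,t\,\mathrm{Id})$. Lemma 5 gives
$$\mathrm{KL}(Q\,\|\,\Pi_{n,h,\rho})\le\frac{4n}\rho+\frac{7n}{\sqrt\rho}\le\frac{11n}\rho .$$
The change of measure inequality $\mathsf E_Qf\le\mathrm{KL}(Q\|\Pi)+\ln\mathsf E_\Pi e^f$ now yields
$$\mathsf E_QX_n(\mathbf z,\theta)\le4H,\qquad H:=\frac{11n}\rho+\ln M(\rho,\theta).$$

For $\mathbf z\sim Q$ let $A$ be the set (7.3) with our $\mathbf u$. Since $\mathbf z+\mathbf u\sim N(\mathbf w,t\,\mathrm{Id})$, the index $i$ belongs to $A$ with probability $\Phi((\theta-\langle\mathbf w,\psi_i\rangle)/\sqrt t)$. Put
$$G=\mathsf E_Q|A\cap I|,\qquad G'=\mathsf E_Q|A\setminus I|,\qquad\Delta=|G'-G| .$$
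An example with output at least one belongs to $A$ with probability at most $e^{-1/(8t)}\le e^{-h}\le\tau$. Therefore $G\le2m\tau$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le\mathsf E_QX(A)\cdot\mathsf E_Q|A|\le4H(2G+\Delta),$$
so $\Delta\le\sqrt{8GH}+4H$. Since also $\Delta\le m$, we obtain
$$\Delta\le4\sqrt{m\tau}\Big(\sqrt{\frac{11n}\rho}+\sqrt{\ln M}\Big)+4\ln M+\min\Big\{m,\frac{44n}\rho\Big\}.\tag{7.5}$$

**Step 4: removing the noise.** Apply the left inequality of Lemma 6 to the outputs outside $I$, and the right inequality to those in $I$. This gives
$$m\big(R'[\mathbf w]-\widehat R[\mathbf w]\big)\le\mathsf E_{\rho,\theta}\big[\omega\,(G'-G)\big]\le\mathsf E_{\rho,\theta}\big[(4\rho+10/h)\,\Delta\big].$$
For all terms of (7.5) but the last we use $4\rho+10/h\le14$. By Jensen's inequality and (7.4), they contribute at most
$$56\sqrt{m\tau}\big(2\sqrt{11n}+\sqrt\Lambda\big)+56\Lambda .$$
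With $\ln_+=\max\{0,\ln\}$, the last term contributes at most
$$176n+\frac{440n}h\Big(1+\ln_+\frac mn\Big)\le616n+440\sqrt{m\tau n},$$
because $1+\ln_+(m/n)\le\ell+\ln_+(m\tau/n)\le h+\sqrt{m\tau/n}$. Both $n$ and $\Lambda$ are at most $C\Xi$, and (7.2) follows. □

### 7.5 Proof of Theorem 7

We use two published facts.

- If $X$ is binomial with success probability at most $1/2$ and mean $\nu$, and $3\le y\le\nu/4$, then $\mathsf P(X\le\nu-\sqrt{\nu y})\ge e^{-9y}$ [17].
- Multinomial counts are negatively associated [15]. In particular, the probability that several counts all exceed a threshold is at most the product of the individual probabilities.

**Step 1: parameters.** Let $\eta>0$ be a sufficiently small universal constant, and put $C_0=8/\eta$ and $\Gamma=\Gamma_\tau(\mathbf a,r)$. Let $N$ be the largest integer in $[1,m]$ with $N\lambda_N\le\eta D$, and write $\lambda=\lambda_N$. Since $C_0\ln(em)\le D\le m\tau$,
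$$8\le N<m,\qquad \tfrac12\eta D\le N\lambda\le\eta D,\qquad\lambda\ge\ell+\ln(1/\eta).$$
Set
$$M=\lfloor m/N\rfloor,\qquad B=\lfloor\lambda/5\rfloor,\qquad b=\lceil\ell/5\rceil+240,\qquad t=(N-1)\lfloor B/b\rfloor .$$
For small $\eta$ we have $b\le B$, $\lambda\le6B$ and $M\ge e^{\lambda-1}/2\ge64^B$. Since $\ell/5\le b\le242\ell$,
$$\frac{\eta D}{12000\,\ell}\le t\le\frac{\eta D}\ell .\tag{7.6}$$

By Hoeffding's inequality, a word in $\{\pm1\}^b$ has inner product greater than $b/2$ with at most a fraction $e^{-b/8}$ of all words. Greedy selection therefore gives at least $e^{b/8}\ge e^{30+\ell/40}$ words whose pairwise inner products are at most $b/2$. Keep $q=\lceil e^{29+\ell/40}\rceil$ of them as *code words*, and one more as a *spare word*. As $\tau=e^{1-\ell}$, we have $\tau q\le e^{30}$.

**Step 2: the distribution.** The feature space is the orthogonal sum of two lines, spanned by unit vectors $\mathbf e_0$ and $\mathbf e_1$, and of $N-1$ copies of $\mathbb R^B$, called *groups*. In each group we mark $\lfloor B/b\rfloor$ disjoint *blocks* of $b$ coordinates, so there are $t$ blocks in all. All labels are $+1$. The domain consists of three kinds of points.

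- *Atoms.* For each block and each code word $\mathbf c$, placed in that block, there is a point with feature $\frac12(\mathbf e_0+\mathbf c/\sqrt b)$ and probability $p$. We take $p=\ell/(80m)$ for part (i) and $p=e^{-31}\tau/t$ for part (ii).
- *Helpers.* In each group, choose a width $h\in\{1,\dots,B\}$, one of the $B$ starting points of a cyclic interval of $h$ coordinates, and a sign vector $\mathbf s$ supported on that interval. For each such choice there is a separate point with feature $\frac12(\mathbf e_1+\mathbf s/\sqrt h)$ and probability $4^{-h}/(4NB)$.
- *The neutral point* has feature $\frac12(\mathbf e_0+\mathbf e_1)$ and carries the remaining probability.

All features have norm at most one. In both parts $tp\le e^{-31}\tau$, so the atoms have total probability $tpq<1/2$. The helpers have total probability at most $1/4$. The neutral point therefore has probability at least $1/4$. If $\ell r^2\ge\Gamma/2$, we omit the helpers and give their probability to the neutral point.

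**Step 3: a good sample.** In part (i), call an atom *light* if it does not occur in $Z$. This has probability $(1-p)^m\ge e^{-2pm}=e^{-\ell/40}$.

In part (ii), put $\nu=mp$ and $y=3+\ell/360$. Call an atom light if it occurs at most $\nu-\sqrt{\nu y}$ times. By (7.6), $\nu\ge e^{-31}\ell/\eta\ge4y$, so an atom is light with probability at least $e^{-27-\ell/40}$.

In either part, negative association shows that a given block contains no light atom with probability at most $\exp(-e^2)<0.01$.

Put $n_h=\lfloor M32^{-h}/B\rfloor$, which is at least one for $h\le B$. Call a group *stocked* if each of its helpers occurs at least $n_h$ times, where $h$ is the helper's width. (If there are no helpers, every group is stocked.) A helper of width $h$ has expected count at least $M16^{-h}/B\ge2n_h$. By Chebyshev's inequality and a union bound, a group fails to be stocked with probability at most
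$$\sum_{h=1}^BB2^h\cdot\frac{4B16^h}M\le5B^22^{-B}<0.01 .$$

Call a block *successful* if it contains a light atom and its group is stocked. By Markov's inequality, at least $t/2$ blocks are successful with probability at least $0.9$. By Chebyshev's inequality, the neutral point occurs at least $m/8\ge M$ times with probability at least $1-16/m$. Both events hold together with probability at least $1/2$, and we fix such a sample.

**Step 4: the classifier.** In each stocked group define $\boldsymbol\sigma\in\{\pm1\}^B$ as follows. On a successful block it is the code word of one chosen light atom. On any other block it is the spare word. Its remaining coordinates are arbitrary. We shall construct a vector of type $(\mathbf a,r)$ that agrees with
$$6\mathbf e_0-\frac8{\sqrt b}\sum_{\text{stocked groups}}\boldsymbol\sigma\tag{7.7}$$
on $\mathbf e_0$ and on all blocks, and whose output is at least one on the helpers and the neutral point.

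Such a vector proves the theorem. Its output on an atom with word $\mathbf c$ is $3$ in a group that is not stocked, and $3-4\langle\mathbf c,\boldsymbol\sigma\rangle/b$ in a stocked group. The output is thus $-1$ on the chosen atoms and at least $1$ everywhere else. If $t'\ge t/2$ blocks are successful, then $R[\mathbf w]=t'p$.

In part (i), $\widehat R[\mathbf w]=0$, and (7.6) gives $R[\mathbf w]\ge t\ell/(160m)\ge cD/m$. In part (ii), $\widehat R[\mathbf w]\le tp\le\tau$ and
$$R[\mathbf w]-\widehat R[\mathbf w]\ge\frac{t'\sqrt{\nu y}}m\ge\frac12\sqrt{\frac{(tp)(ty)}m}\ge c\sqrt{\frac{\tau D}m}.$$

If $\ell r^2\ge\Gamma/2$, the construction is immediate. Take $\boldsymbol\alpha=\mathbf 0$. Obtain $\mathbf v$ from (7.7) by setting to zero the group coordinates outside the blocks. Its output on the neutral point is $3$, and
$$\|\mathbf v\|^2=36+64t\le100\eta D/\ell\le r^2 .$$

**Step 5: building the classifier from the sample.** Suppose now that $\ell r^2<\Gamma/2$, and take $\mathbf v=\mathbf 0$. For $j\le M$ put $a_j'=a_{jN}$ and $\lambda_j'=\lambda_{jN}$. The non-increasing terms $\gamma_j$ of Section 7.1 sum to at least $\Gamma/2$. By (2.2), the first $N$ of them sum to at most $2\eta D\le\Gamma/4$. The others sum to at most $N\sum_{j\le M}\gamma_{jN}$. Hence
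$$S:=\sum_{j=1}^Ma_j'\sqrt{\lambda_j'}\ge\frac\Gamma{4N\sqrt\ell}\ge\frac{\lambda}{4\eta\sqrt\ell}.\tag{7.8}$$

We use one list of at most $M$ non-negative coefficients for the neutral point and one for each stocked group. Each list will be dominated by $(a_1',\dots,a_M')$. There are at most $N$ lists, so the $j$-th largest coefficient overall is at most $a'_{\lceil j/N\rceil}\le a_j$ for $j\le NM$, and is zero for larger $j$. The classifier will therefore be of the required type.

By (7.8), $\sum_ja_j'\ge S/\sqrt\lambda\ge12$. We can thus give the copies of the neutral point coefficients with sum exactly $12$. They contribute $6\mathbf e_0+6\mathbf e_1$.

Now consider a stocked group. Put $m_0=M$ and $m_h=B(n_h+\dots+n_B)$ for $1\le h\le B$. Then
$$\tfrac12M32^{-h}\le Bn_h\le m_h\le2M32^{-h},$$
and consequently
$$m_{h-1}\le128Bn_h,\qquad\lambda'_{m_h}\le\ln(4e\,32^h)\le6h .\tag{7.9}$$
For each width $h$ and each starting point, select $n_h$ training copies of the helper whose signs agree with $-\boldsymbol\sigma$. Give the $m_B$ selected copies of width $B$ the coefficients $a_1',\dots,a'_{m_B}$. For $h<B$, give all $m_h-m_{h+1}$ selected copies of width $h$ the coefficient $a'_{m_h}$. This list is dominated by $(a_j')$.

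Every coordinate lies in exactly $h$ of the cyclic intervals of width $h$. The selected helpers therefore contribute a non-negative multiple of $\mathbf e_1$ plus exactly $-\frac12A\boldsymbol\sigma$, where
$$A=\frac1{\sqrt B}\sum_{j\le m_B}a_j'+\sum_{h<B}n_h\sqrt h\,a'_{m_h}.$$
Split the sum $S$ at the indices $m_h$. Using (7.9), $\lambda\le6B$ and $Bn_Ba'_{m_B}\le\sum_{j\le m_B}a_j'$, we get
$$S\le\sqrt{6B}\sum_{j\le m_B}a_j'+\sum_{h=1}^B128Bn_h\,a'_{m_h}\sqrt{6h}\le129\sqrt6\,BA\le320\,BA .$$
Together with (7.8) and $B\le\lambda/5$, this gives
$$A\ge\frac1{256\,\eta\sqrt\ell}\ge\frac{16}{\sqrt b}.$$
Scale the coefficients of the group down by a common factor so that it contributes exactly $-8\boldsymbol\sigma/\sqrt b$, apart from its $\mathbf e_1$ component.

The resulting $\mathbf w$ is (7.7) plus a multiple of $\mathbf e_1$. The features of the helpers and of the neutral point have pairwise non-negative inner products, and all coefficients are non-negative. The output of $\mathbf w$ on any of these points is therefore at least that of $6\mathbf e_0+6\mathbf e_1$, which is at least $3$. This completes the construction required in Step 4. □
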